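# When knockoffs cannot be fixed: sharp limits on learning and certifying knockoffs for high-dimensional Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs promise false discovery rate (FDR) control for every response and every importance statistic. In practice they are fitted to the data and then checked with a diagnostic. We determine what it costs to keep the promise for Gaussian designs with $p$ variables and $N$ rows, $n$ of them labeled, when $\log^2p\le N\le p^{1-\eta}$. We measure a knockoff by its squared distance to the original column, which acts as an effective sample size.

If the precision matrix is well conditioned and has an unknown graph of degree at most $s$, the best achievable order is $\min\{n,N/(s\log^2p)\}$. If the covariance is only known to have its spectrum in $[1/\kappa,2]$, the best order on white noise is $\min\{n,N/(\kappa\sqrt p\log^{3/2}p)\}$. Beyond these limits, every generator that does not use the response has worst-case FDR tending to one, whatever diagnostics it runs. Both orders are attained, with arbitrarily small FDR inflation, whenever they exceed a constant multiple of $\log p$. The second is attained by a diagnostic that certifies FDR control for a black-box precision estimate. Under a regularity condition on the generator, we also prove failure for the usual Lasso statistic.

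## 1. Introduction

Conditional variable selection asks which variables remain informative about an outcome once all the others are accounted for. In genomics and brain imaging, variables often far outnumber samples. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) answer the question by comparing each variable with a synthetic control. If variables and controls are exchangeable, the FDR is controlled regardless of the response and of the statistic used for the comparison.

Exchangeability depends on the law of the covariates, which must usually be estimated. Blain et al. (2024) show empirically that common generators then lose error control, especially in high dimension and under strong dependence. They propose a classifier-based diagnostic and a generator based on permuted Lasso residuals. Their diagnostic is not claimed to be sufficient, and their generator has no high-dimensional FDR guarantee. This leaves two questions. Can a generator fitted to the data restore the guarantee? Can a diagnostic certify that it holds?

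We answer both up to constant factors, for Gaussian designs with $\log^2p\le N\le p^{1-\eta}$ rows. The answers are expressed through two effective sample sizes:

$$
m_{\rm learn}=\frac{N}{s\log^2p},\qquad m_{\rm cert}=\frac{N}{\kappa\sqrt p\,\log^{3/2}p}. \tag{1}
$$

The first applies when a well-conditioned precision matrix of degree at most $s$ can be assumed. The second applies when only the spectral bounds $1/\kappa$ and $2$ are known, so that the quality of the fit must be verified. In particular, without unlabeled data, valid knockoffs must be near copies of most variables, even if each variable has at most one neighbor.

**Earlier work.** Barber, Candès and Samworth (2020) bound the FDR of a sampler built from fixed approximate conditionals and give a converse for such samplers. Our positive results use their bound. Their converse does not exclude a better generator fitted in sample, and there is good reason to hope for one. By conditioning on sufficient statistics, Huang and Janson (2020) obtain exact Gaussian knockoffs with unknown covariance when $N>2p$, or when a suitable sparse graph is known. Our main results show that no comparable gain is available in the regime above when the graph is unknown.

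Fan, Gao and Lv (2023) and Fan et al. (2025) prove asymptotic robustness under conditions on the statistic. Li and Fithian (2021) and Spector and Janson (2022) study losses of power that occur for exact knockoffs. The rate $\sqrt p/N$ behind our diagnostic is familiar from testing in dense regression (Verzelen and Villers, 2010; Ingster et al., 2010; Kong and Valiant, 2018). To our knowledge, neither a sharp limit over all data-driven generators nor an optimal certificate for knockoffs was previously available in this regime.

Section 2 fixes the framework. Section 3 gives the generators and the diagnostic, and Section 4 shows that they cannot be improved. Section 5 draws consequences for methods in current use. Proofs are in the appendices.

## 2. Knockoff framework

**Notation.** The $j$-th column of $\mathbf X$ is $\mathbf X_j$ and its $i$-th row is $\mathbf X^i$. We write $\|\cdot\|$ for Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

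Fix $q\in(0,1)$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2)$. Unless stated otherwise, constants $c,C$ depend only on these and may change between occurrences. Throughout, $p\to\infty$ and

$$
\log^2p\le N\le p^{1-\eta}. \tag{2}
$$

The quantities $n,s,\kappa$ may vary with $p$.

**Problem setup.** The $N$ rows of $\mathbf X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Omega=\Sigma^{-1}$. The first $n$ rows receive responses $\mathbf Y$, drawn independently from a common conditional law $P_{Y|X}$. Variable $j$ is null if $Y\perp X_j\mid X_{-j}$. The FDR of a selected set $\hat S$ is the expected fraction of nulls in it, with $0/0=0$.

For $\kappa\ge2$ and $s\ge1$, let

$$
\mathcal G(\kappa)=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq2I\},
$$

and let $\mathcal S(s)$ contain those $\Sigma\in\mathcal G(2)$ for which each row of $\Omega$ has at most $s$ nonzero off-diagonal entries. We call $\Sigma=I$ white noise.

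**Definition 1 (Generator).** A generator is any randomized map from $\mathbf X$ to a matrix $\tilde{\mathbf X}$ of the same size that agrees with $\mathbf X$ on the unlabeled rows. It has no access to $\Sigma$ or $\mathbf Y$.

A generator may mix rows, fit models in sample, run diagnostics and refit until they pass. It may know $s$, $\kappa$ and $q$, and its computing time is unlimited.

**Statistical inference.** A knockoff statistic is a map $W=w([\mathbf X,\tilde{\mathbf X}],\mathbf Y)\in\mathbb R^p$ such that swapping $\mathbf X_j$ and $\tilde{\mathbf X}_j$ negates $W_j$ and leaves the other coordinates unchanged. It may use the unlabeled rows. The knockoff+ filter selects $\hat S=\{j:W_j\ge T_q\}$, where $T_q$ is the smallest nonzero $t\in\{|W_j|\}$ such that

$$
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.
$$

If there is no such $t$, it selects nothing. For a given generator and a class $\mathcal C$ of covariances, define

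$$
\overline{\rm FDR}(\mathcal C)=\sup_{\Sigma\in\mathcal C}\ \sup_{P_{Y|X}}\ \sup_w\ {\rm FDR}.
$$

The model-X guarantee is the statement $\overline{\rm FDR}(\mathcal C)\le q$.

**Definition 2 (Separation).** Let $\mathbf D_j=\mathbf X_j-\tilde{\mathbf X}_j$ and $\Delta_j=\|\mathbf D_j\|^2$. We write $\Delta_{\min}$ for the smallest $\Delta_j$ and $\Delta_{\rm med}$ for the $\lceil p/2\rceil$-th largest.

Exact copies are always valid and have no separation. Independent knockoffs for white noise have $\Delta_j\approx2n$. In a Gaussian linear model with unit noise, replacing $\mathbf X_j$ by $\tilde{\mathbf X}_j$ changes the law of $\mathbf Y$ by a Kullback–Leibler divergence of $\beta_j^2\Delta_j/2$. In this sense $\Delta_j$ is the effective sample size of the comparison.

## 3. Knockoff generation methods

Put $k=\lfloor N/4\rfloor$ and form four consecutive blocks of $k$ rows. Knockoffs are drawn within the first block, the second is used for estimation, and the last two for diagnosis.

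### 3.1 Gaussian knockoffs on a subset of rows

Let $\Gamma\succ0$ be a working precision matrix and $h=1/\|\Gamma\|$. For an integer $m\le\min(n,k)$, draw independently

$$
\tilde{\mathbf X}^i\sim\mathcal N\big((I-h\Gamma)\mathbf X^i,\ 2hI-h^2\Gamma\big)\quad(i\le m),\qquad
\tilde{\mathbf X}^i=\mathbf X^i\quad(i>m). \tag{3}
$$

We measure the misfit of $\Gamma$ by

$$
\delta^2=h\max_j\big[(\Omega-\Gamma)\Sigma(\Omega-\Gamma)\big]_{jj}.
$$

The following is a variant of the Gaussian bound of Barber et al. (2020).

**Proposition 1.** There is a universal $c_1>0$ such that, if $\Gamma$ and $m$ are fixed and

$$
\delta^2\max(m,\log p)\log p\le c_1\varepsilon^2,
$$

then (3) has FDR at most $qe^\varepsilon+1/p$ for every response and statistic. Moreover, $\Delta_{\min}\ge hm/2$ with probability at least $1-pe^{-m/16}$.

### 3.2 Learning a sparse precision matrix

Let $\hat\Sigma$ be the sample second-moment matrix of the second block. Following Cai, Liu and Luo (2011), solve in parallel

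$$
\check\Omega_j\in\arg\min\big\{\|u\|_1:\|\hat\Sigma u-e_j\|_\infty\le C\sqrt{\log p/k}\big\},
$$

taking $e_j$ if the program is infeasible. Let $\hat\Gamma$ minimize $\max_j\|\Gamma_j-\check\Omega_j\|$ over symmetric matrices with spectrum in $[1/2,2]$.

**Theorem 1.** Assume (2) and $\min(n,m_{\rm learn})\ge C\log p$. Use (3) with $\Gamma=\hat\Gamma$ and $m=\min(n,k,\lfloor c\,m_{\rm learn}\rfloor)$. Then

$$
\overline{\rm FDR}(\mathcal S(s))\le qe^\varepsilon+o(1),\qquad
\inf_{\Sigma\in\mathcal S(s)}\mathbb P_\Sigma\big(\Delta_{\min}\ge c\min(n,m_{\rm learn})\big)\to1.
$$

### 3.3 A diagnostic that certifies error control

Without sparsity, $\delta$ has to be bounded from the data. The variable $(\Gamma X)_j$ is a rescaled working residual of $X_j$ given $X_{-j}$. Under a correct model, its covariance with $X$ is $e_j$. Algorithm 1 measures the departure from this identity and chooses the number of knockoff rows accordingly. The universal constant $C_1$ is fixed in Appendix A.

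> **Algorithm 1 (Certified knockoffs).**
>
> 1. Compute any $\Gamma\succ0$ from the second block, and set $h=1/\|\Gamma\|$.
> 2. From the sample second-moment matrices $\hat\Sigma_1,\hat\Sigma_2$ of the last two blocks, compute for each $j$
> $$\hat t_j=\langle\hat\Sigma_1\Gamma_j-e_j,\ \hat\Sigma_2\Gamma_j-e_j\rangle,\qquad\hat v_j^2=\Gamma_j^\top\hat\Sigma_1\Gamma_j.$$
> 3. Set $\hat\delta^2=2\kappa h\max_j\{\hat t_j+C_1\hat v_j^2\sqrt{p\log p}/k\}$.
> 4. If $0<\hat\delta^2\log^2p\le c_1\varepsilon^2$, set $m=\min\{n,k,\lfloor c_1\varepsilon^2/(\hat\delta^2\log p)\rfloor\}$. Otherwise set $m=0$.
> 5. Return (3).

**Theorem 2.** Assume (2). For every estimator used in step 1,

$$
\overline{\rm FDR}(\mathcal G(\kappa))\le qe^\varepsilon+C/p.
$$

Let $m_*=\min\{n,\ m_{\rm cert},\ 1/(\kappa\delta^2\log p)\}$. For every $\Sigma\in\mathcal G(\kappa)$, with probability at least $1-C/p$, we have $\Delta_{\min}\ge c\,h\,m_*$ whenever $m_*\ge C\log p$.

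A poor estimate therefore costs separation but does not compromise error control.

Now take $\Gamma=\hat\Gamma$, which does not require knowing $s$. On $\mathcal S(s)$ the separation is at least of order $\min(n,m_{\rm cert},m_{\rm learn}/\kappa)$, provided this exceeds $C\log p$. For $s\le\sqrt{p/\log p}$, and in particular on white noise, this order is $\min(n,m_{\rm cert})$.

## 4. When knockoffs fail: limits for every generator

The constructions above may leave most rows unchanged, which looks wasteful. The next two theorems show that the loss is unavoidable. Their $o(1)$ terms are uniform over generators.

**Theorem 3 (Limit of learning).** Assume (2) and $1\le s\le N/\log^2p$. Every generator satisfies

$$
\overline{\rm FDR}(\mathcal S(s))\ge\inf_{\Sigma\in\mathcal S(s)}\mathbb P_\Sigma\big(\Delta_{\min}\ge C\,m_{\rm learn}\big)-o(1).
$$

If also $s\le p^{1/2-\eta}$, then

$$
\overline{\rm FDR}(\mathcal S(s))\ge\mathbb P_I\big(\Delta_{\rm med}\ge C\,m_{\rm learn}\big)-o(1).
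$$

**Theorem 4 (Limit of diagnosis).** Assume (2) and $\kappa\ge2$. Every generator satisfies

$$
\overline{\rm FDR}(\mathcal G(\kappa))\ge\mathbb P_I\Big(\Delta_{\rm med}\ge C\big(m_{\rm cert}+1/\log p\big)\Big)-o(1).
$$

These bounds match Theorems 1 and 2, including the logarithms and the dependence on $\kappa$. In the ranges of those theorems, a constant factor in separation takes the worst-case FDR from nearly $q$ to nearly one.

For $\kappa=2$, Algorithm 1 with $\hat\Gamma$ is thus optimal on every $\mathcal S(s)$ at once, among generators valid on $\mathcal G(2)$, as long as its rate exceeds $C\log p$. Letting $\kappa$ grow shows that some lower bound on the spectrum is necessary. Without one, a valid generator cannot guarantee $\Delta_{\rm med}\ge C/\log p$ even on white noise.

**Idea of the proofs.** Draw $\Sigma$ from a prior. A generator sees only $\mathbf X$, so after it has run, $\Sigma$ still follows its posterior given $\mathbf X$. For a null variable $j$, take $W_j$ proportional to the log ratio, at the true $\Sigma$, of the posterior computed with $\mathbf X_j$ to the posterior computed with $\tilde{\mathbf X}_j$.

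The conditional mean of this log ratio is a Kullback–Leibler divergence, so no generator can make it negative. We construct priors for which a displacement of the column in *any* direction moves the posterior. Null statistics are then skewed to the right, as Blain et al. observed for fitted Gaussian knockoffs. A shift of order $1/\sqrt{\log p}$ standard deviations is enough to break the filter.

## 5. Consequences for existing methods

### 5.1 Unlabeled data

Within the ranges of Theorems 1–4, separation of order $n$ is compatible with error control exactly when

- $N\gtrsim ns\log^2p$, if sparsity is assumed;
- $N\gtrsim n\kappa\sqrt p\log^{3/2}p$, on white noise, if validity is required over $\mathcal G(\kappa)$.

### 5.2 Residual permutation

The sequential and parallel generators of Blain et al. (2024) fit each column by a Lasso with penalty $\lambda_{\max}/100$ and permute the residual. We consider them without intercept and with independent uniform permutations.

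**Corollary 1.** Assume (2) and $N=n$. Both generators have $\overline{\rm FDR}(\mathcal S(1))\to1$.

### 5.3 The Lasso statistic

The statistics in Theorems 3 and 4 are tailored to the design and use a nearly noiseless linear response. The obstacle to diagnosis also appears in a standard analysis.

Restrict the $2p$ columns to the labeled rows and scale them to unit length, obtaining $\mathbf M=[\mathbf M_1,\dots,\mathbf M_{2p}]$. The Lasso coefficient difference is $W_j=|\hat\beta_j|-|\hat\beta_{j+p}|$, where $\hat\beta$ minimizes $\frac12\|\mathbf Y-\mathbf M\beta\|^2+\lambda\|\beta\|_1$.

For fixed $\gamma\in(0,1)$, call a generator *$\gamma$-regular* if, on white noise,

$$
\mathbb P_I\Big(\max_{j\le p}|\langle\mathbf M_j,\mathbf M_{j+p}\rangle|\le1-\gamma\Big)\to1,\qquad
\max_{j,l\le p,\ j\ne l}|\langle\mathbf M_j,\mathbf M_{l+p}\rangle|\xrightarrow{\ \mathbb P\ }0.
$$

This asks that, on independent variables, its output have the correlations of ordinary non-degenerate knockoffs.

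**Theorem 5.** Assume (2), $\log p=o(n)$ and $N\log p=o(n\kappa\sqrt p)$. Let $\lambda=\lambda_0\sqrt{\log p}$ for a constant $\lambda_0\ge8/\gamma$. For every $\gamma$-regular generator, there are $\Sigma\in\mathcal G(\kappa)$ and a Gaussian linear response, with unit noise and $\operatorname{Var}(Y)\le3$, for which the Lasso coefficient difference has FDR tending to one.

The response here is a sum of many small effects. The bound on $N$ is within a factor $\log^{5/2}p$ of the number of rows that suffices for every statistic.

## 6. Discussion

For Gaussian designs in regime (2), the full model-X guarantee can be recovered from data only at the separations in (1). Learning and checking have different costs. A sparse model may be learned accurately long before it can be verified, and the cost of verification grows linearly with the dependence parameter $\kappa$. This quantifies the two sources of difficulty reported by Blain et al., dimension and dependence.

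The results have three limitations. They are asymptotic, with unoptimized constants. They do not cover $p$ comparable to $N$, so they do not contradict the experiments of Blain et al. Finally, Theorems 3 and 4 concern validity for all responses and statistics. Particular statistics can remain valid at larger separations under further assumptions, as in Fan et al. (2025). Within our setting, improving on (1) requires such assumptions, more knowledge of the design, or a generator that uses the response.

## Appendix A. Proofs for Section 3

We use Bernstein's inequality in the following form. Consider a product of two centered jointly Gaussian variables whose standard deviations have product at most $v$. A sum of $m$ independent copies is within $Cv(\sqrt{m\log p}+\log p)$ of its mean with probability at least $1-p^{-4}$.

**Proof of Proposition 1.** If $m=0$, antisymmetry forces $W=0$. Otherwise, condition on the rows $i>m$ and their responses. On the first $m$ rows, (3) is an exact knockoff sampler for $Q=\mathcal N(0,\Gamma^{-1})$.

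Let $P_j,Q_j$ be the true and working conditional densities of $X_j$ given $X_{-j}$. Theorem 1 of Barber et al. (2020) states that

$$
{\rm FDR}\le qe^\varepsilon+\mathbb P\Big(\max_j\sum_{i\le m}\ell_j(\mathbf X^i,\tilde{\mathbf X}^i)>\varepsilon\Big),\qquad
\ell_j(x,\tilde x)=\log\frac{P_j(x_j|x_{-j})\,Q_j(\tilde x_j|x_{-j})}{Q_j(x_j|x_{-j})\,P_j(\tilde x_j|x_{-j})}.
$$

Write $E=\Omega-\Gamma$, $u_j=h(E\Sigma E)_{jj}\le\delta^2$ and $y_j=hE_{jj}$. By Cauchy–Schwarz, $y_j^2\le h\Omega_{jj}u_j\le(1+|y_j|)\delta^2$. Since $\Gamma\Sigma\Gamma=\Gamma-E+E\Sigma E$, we obtain

$$
|y_j|\le\delta+\delta^2,\qquad h(\Gamma\Sigma\Gamma)_{jj}\le1+\delta+2\delta^2. \tag{4}
$$

For small $c_1$ we have $\delta\le1/2$. Then $d_j=x_j-\tilde x_j$ is centered Gaussian with variance $h(2+u_j-y_j)\in[h,3h]$. Direct calculation gives

$$
\ell_j=-d_j\{(Ex)_j-E_{jj}d_j/2\},\qquad\mathbb E\ell_j=u_j+y_j(u_j-y_j)/2\le2\delta^2.
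$$

The standard deviations of the two factors of $\ell_j$ have product at most $4\delta$. With probability at least $1-1/p$, all $p$ sums are therefore at most $2m\delta^2+C\delta(\sqrt{m\log p}+\log p)$. This is at most $\varepsilon$ for small $c_1$.

The separation bound follows from $\mathbb P(\chi_m^2\le m/2)\le e^{-m/16}$. ∎

**Proof of Theorem 1.** Let $\lambda=C\sqrt{\log p/k}$ be the constraint level. By Bernstein's inequality, all columns $\Omega_j$ are feasible with probability $1-o(1)$. On this event, $v=\check\Omega_j-\Omega_j$ satisfies

$$
\|v\|_1\le2\sqrt{s+1}\,\|v\|,\qquad v^\top\hat\Sigma v\le2\lambda\|v\|_1.
$$

By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-ck}$, all $v$ satisfy

$$
(v^\top\hat\Sigma v)^{1/2}\ge\tfrac14\|\Sigma^{1/2}v\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/k}\,\|v\|_1.
$$

As $s\log p/k\to0$, these inequalities give $\|v\|\le C\sqrt s\lambda$ for every $j$. The projection defining $\hat\Gamma$ at most doubles the largest column error, since $\Omega$ is a competitor. Hence $h\in[1/2,2]$ and $\delta^2\le Cs\log p/N$. Apply Proposition 1 conditionally on the second block. ∎

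**Proof of Theorem 2.** Condition on $\Gamma$. Put $r_j=\Sigma\Gamma_j-e_j=-\Sigma Ee_j$, $t_j=\|r_j\|^2$ and $v_j^2=\Gamma_j^\top\Sigma\Gamma_j$. The spectral bounds give

$$
\delta^2/\kappa\le h\max_jt_j\le2\delta^2. \tag{5}
$$

Let $\xi_l=(\hat\Sigma_l-\Sigma)\Gamma_j$ for $l=1,2$. With probability at least $1-C/p$, we have $\|\hat\Sigma_1\|\le Cp/k$ and $\hat v_j^2/v_j^2\in[1/2,2]$ for all $j$. On that event,

$$
\|\xi_1\|\le\|\hat\Sigma_1\|^{1/2}\hat v_j+\sqrt2\,v_j\le Cv_j\sqrt{p/k}.
$$

Now $\hat t_j-t_j=\langle r_j,\xi_1\rangle+\langle r_j+\xi_1,\xi_2\rangle$. Apply Bernstein's inequality to both terms, conditioning on $\xi_1$ for the second. With probability at least $1-C/p$, for all $j$,

$$
|\hat t_j-t_j|\le Cv_j\sqrt{\frac{\log p}{k}}\Big(\sqrt{t_j}+v_j\sqrt{\frac pk}\Big)\le\frac{t_j}2+C_1\hat v_j^2\frac{\sqrt{p\log p}}k.
$$

This fixes $C_1$. Together with (4) and (5), it yields

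$$
\delta^2\le\hat\delta^2\le C\kappa\big\{\delta^2+(1+\delta^2)\sqrt{p\log p}/N\big\}.
$$

By the left inequality, either $m=0$ or Proposition 1 applies conditionally on the last three blocks. This proves the FDR bound.

If $m_*\ge C\log p$, then $\sqrt{p\log p}\le N$, and the right inequality gives $m\ge cm_*\ge32\log p$. Proposition 1 then gives the separation bound. ∎

## Appendix B. From skewed statistics to false discoveries

From now on, let $\zeta=\eta/100$ and $\nu_0=2\log(8/q)/\sqrt\zeta$.

**Lemma 1.** Suppose that $W_j=0$ outside a set $\mathcal A$ with $|\mathcal A|\ge p^{\zeta/2}$. Suppose that the $W_j$, $j\in\mathcal A$, are independent and satisfy

$$
\sup_t|\mathbb P(W_j\le t)-\Phi(t-\nu_j)|\le p^{-\zeta},\qquad\nu_j\ge\nu_0/\sqrt{\log p}.
$$

Then $\mathbb P(\hat S\ne\emptyset)\to1$, uniformly over such laws.

*Proof.* Take $t=\frac12\sqrt{\zeta\log p}$. For large $p$, $\bar\Phi(t)\ge p^{-\zeta/7}$, so $\Lambda=|\mathcal A|\bar\Phi(t)\to\infty$. Moreover,

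$$
\bar\Phi(t+\nu_j)\le e^{-t\nu_j}\bar\Phi(t)\le q\bar\Phi(t)/8.
$$

The count $\#\{W_j\ge t\}$ thus has mean at least $(1-o(1))\Lambda$, and $\#\{W_j\le-t\}$ has mean at most $(q/8+o(1))\Lambda$. Each count has variance at most its mean. By Chebyshev's inequality, with probability tending to one the first is at least $\Lambda/2$ and the second at most $q\Lambda/4$. The smallest $|W_j|\ge t$ is then an admissible threshold. ∎

The next lemma lets a statistic use the true values of a set of non-null columns.

**Lemma 2.** Fix a set $\mathcal T$ of variables. Draw from a prior a parameter that specifies $\Sigma$, a set $J\subset\mathcal T^c$, and functions $w_j(x,\tilde x,\mathbf Z)$ that are antisymmetric in $(x,\tilde x)$. Apply the filter to $W_j=w_j(\mathbf X_j,\tilde{\mathbf X}_j,\mathbf X_{\mathcal T})$ for $j\in J$, with $W_j=0$ otherwise. Then

$$
\overline{\rm FDR}(\mathcal C)\ge\mathbb P(\hat S\ne\emptyset)-\mathbb P(\Sigma\notin\mathcal C).
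$$

*Proof.* Draw $\beta\sim\mathcal N(0,I_{|\mathcal T|})$ independently. Let $Y=\beta^\top X_{\mathcal T}+\sigma\epsilon$, with standard Gaussian noise $\epsilon$. All variables in $J$ are null.

Consider the finitely many matrices $\mathbf Z'$ whose column $l$ is $\mathbf X_l$ or $\tilde{\mathbf X}_l$, for $l\in\mathcal T$. Let $\hat{\mathbf Z}$ minimize the distance from $\mathbf Y$ to the labeled part of $\mathbf Z'\beta$, with ties broken lexicographically on the entries. This choice is invariant under all swaps. For each fixed parameter and $\beta$, replacing $\mathbf X_{\mathcal T}$ by $\hat{\mathbf Z}$ therefore gives a knockoff statistic.

Distinct candidates differ on a labeled row, so they almost surely give distinct fitted vectors. Thus $\mathbb P(\hat{\mathbf Z}=\mathbf X_{\mathcal T})\to1$ as $\sigma\downarrow0$ with $p$ fixed. Every selection is false, and averaging over the parameter and $\beta$ proves the claim. ∎

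## Appendix C. Proof of Theorem 3

**The prior.** Choose a set $J$ of $R=\lceil p^\zeta\rceil$ variables, called hubs. Give each hub $s$ groups of $B=\lfloor p/(2Rs)\rfloor$ other variables, with all groups disjoint. Let $\mathcal T$ be the union of the groups. For large $p$,

$$
sB\ge p^{1-\zeta}/5,\qquad B\ge p^{99\zeta}/5.
$$

Start from white noise. In each group choose one variable uniformly, independently across groups, and add $\tau$ times its hub to it. Here

$$
\tau^2=\frac{\zeta^2\log p}{32N},\qquad\rho=\tau\sqrt s=o(1).
$$

The graph is a union of stars of degree $s$, and the spectrum of $\Omega$ lies in $[(1-\rho)^2,(1+\rho)^2]$. So $\Sigma\in\mathcal S(s)$.

Fix a hub with column $x$, and let $\mathbf Z$ be the matrix of its $sB$ candidate columns. Encode its chosen variables $l_1,\dots,l_s$ by the unit vector $\theta=s^{-1/2}\sum_be_{l_b}$, and put $U=\mathbf Z\theta$.

Given $\mathbf X$, all choices are independent. Within a group, the posterior weights are $\omega_l\propto\exp(\tau\langle x,\mathbf Z_l\rangle)$. Denote the posterior means of $\theta$ and $U$ by $\bar\theta$ and $\bar U$.

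The next lemma is uniform over directions, so it covers whichever direction the generator picks. Its concentration step follows the approach of Sudakov (1978) and Meckes (2012) to random projections.

**Lemma 3.** With probability tending to one, every hub satisfies

$$
\sup_{\|v\|=1}\ \sup_t\big|\mathbb P(\langle v,U-\bar U\rangle\le t\mid\mathbf X)-\Phi(t)\big|\le p^{-\zeta}.
$$

*Proof.* Choose an orthonormal basis of $\mathbb R^N$, depending only on $x$, whose first vector is $x/\|x\|$. In this basis, let $a^\top$ be the first row of $\mathbf Z$ and let $\mathbf G$ hold the other rows.

Put $\mu=\tau\|x\|$. Given $(x,\theta)$, the $a_l$ are independent with unit variance. Their mean is $\mu$ at chosen indices and zero elsewhere. The matrix $\mathbf G$ is standard Gaussian and independent of $(x,\theta,a)$. The weights $\omega_l\propto e^{\mu a_l}$ do not involve $\mathbf G$.

*Step 1: the first row.* Let $K_0=4\sqrt{\log p}$, and let $F_b$ be the empirical distribution function of the $a_l$ in group $b$. Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality give, with probability $1-O(p^{-2})$,

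$$
\|x\|^2\le2N,\qquad\max_l|a_l|\le K_0,\qquad\max_b\|F_b-\Phi\|_\infty\le\sqrt{2\log p/B}+1/B.
$$

On this event, $\ell(y)=e^{\mu y-\mu^2/2}$ is monotone and at most $p^\zeta$ on $[-K_0,K_0]$. Integration by parts gives

$$
\sup_{|t|\le K_0}\Big|\int_{[-K_0,t]}\ell\,d(F_b-\Phi)\Big|\le3p^\zeta\|F_b-\Phi\|_\infty\le p^{-48\zeta}.
$$

The measure $\ell\,d\Phi$ is $\mathcal N(\mu,1)$, which has mass at most $p^{-4}$ outside $[-K_0,K_0]$. Consequently $\omega_l\le2p^\zeta/B$, and the posterior law of $a_{l_b}$ is within Kolmogorov distance $Cp^{-48\zeta}$ of $\mathcal N(\mu,1)$.

For laws on $[-K_0,K_0]$, the squared 2-Wasserstein distance is at most $4K_0^2$ times the Kolmogorov distance. Clipping the Gaussian to this interval shows that the two laws above are within 2-Wasserstein distance $p^{-23\zeta}$.

Couple the groups independently and center the differences. Their variances add, so the posterior law of $\xi_0=\langle a,\theta-\bar\theta\rangle$ is within $p^{-23\zeta}$ of $\mathcal N(0,1)$ in the same distance. The bound on the weights also gives

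$$
\|\operatorname{Cov}(\theta\mid\mathbf X)\|\le\frac{\max_l\omega_l}{s}\le10p^{2\zeta-1},\qquad
\|\bar\theta\|^2\le\max_l\omega_l\le10p^{-98\zeta}. \tag{6}
$$

*Step 2: a fixed direction.* Condition on $(x,a)$. For a unit vector $v=(v_0,v')$ and a 1-Lipschitz function $f$, set

$$
F(\mathbf G)=\mathbb E_\theta f\big(v_0\xi_0+v'^\top\mathbf G(\theta-\bar\theta)\big),
$$

where $\theta$ follows the posterior.

For fixed $\theta$, the second summand is centered Gaussian with standard deviation $\|v'\|\|\theta-\bar\theta\|$. Also $\big|\|\theta-\bar\theta\|-1\big|\le\|\bar\theta\|$. Step 1 therefore gives $|\mathbb E_{\mathbf G}F-\int f\,d\Phi|\le2p^{-23\zeta}$.

By (6) and Cauchy–Schwarz, $F$ is $(10p^{2\zeta-1})^{1/2}$-Lipschitz in the Frobenius norm. Gaussian concentration yields

$$
\mathbb P_{\mathbf G}\Big(\Big|F-\int f\,d\Phi\Big|>3p^{-23\zeta}\Big)\le2\exp(-p^{1-48\zeta}/20).
$$

*Step 3: all directions.* Let $\iota=p^{-2\zeta}$. Take a union bound over a $p^{-2}$-net of the sphere and over the functions $f_t(y)=\min\{(y-t)_+,\iota\}$, for $t\in\iota\mathbb Z\cap[-p,p]$. There are $\exp(O(N\log p))$ pairs, and $N\le p^{1-100\zeta}$, so the total failure probability is $O(p^{-2})$.

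With probability $1-O(p^{-2})$ we have $\|\mathbf Z\|\le p$. Then $\|U-\bar U\|\le2p$ for every $\theta$, and passing from the net to the sphere costs at most $2/p$.

Sandwiching indicators between the functions $f_t/\iota$ bounds the Kolmogorov distance by $C(\iota+p^{-21\zeta})\le p^{-\zeta}$. A union bound over hubs completes the proof. ∎

**The statistic.** For each hub, define $\Psi(y)=\log\sum_{\theta'}\exp(\rho\langle y,\mathbf Z\theta'\rangle)$, where the sum runs over all possible choices. Set

$$
\sigma_0=\frac{6\nu_0}{\sqrt{\log p}},\qquad m=\frac{\sigma_0^2}{\rho^2}=C\,m_{\rm learn}.
$$

Let $\mathcal A=\{j\in J:\Delta_j\ge m\}$. For $j\in\mathcal A$, put

$$
W_j=\frac{\rho\langle\mathbf D_j,U\rangle-\Psi(\mathbf X_j)+\Psi(\tilde{\mathbf X}_j)}{\rho\|\mathbf D_j\|},
$$

and put $W_j=0$ otherwise. These functions are antisymmetric, as Lemma 2 requires.

Condition on $(\mathbf X,\tilde{\mathbf X})$. The generator's output does not change the posterior, so the $W_j$ are independent. With $\sigma=\rho\|\mathbf D_j\|\ge\sigma_0$ and $\xi=\langle\mathbf D_j,U-\bar U\rangle/\|\mathbf D_j\|$, we have

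$$
W_j=\xi+\nu_j,\qquad\nu_j=\sigma^{-1}\log\mathbb E_\theta e^{-\sigma\xi}.
$$

The variable $\xi$ is centered, and Lemma 3 implies $\mathbb E_\theta\xi_-^2\ge1/2-o(1)$. By convexity, $\sigma^{-1}\log\mathbb E_\theta e^{-\sigma\xi}$ is nondecreasing in $\sigma$. Using $e^y\ge1+y+y_+^2/2$, we get

$$
\nu_j\ge\sigma_0^{-1}\log(1+\sigma_0^2/5)\ge\sigma_0/6=\nu_0/\sqrt{\log p}.
$$

Lemmas 1–3 now give

$$
\overline{\rm FDR}(\mathcal S(s))\ge\mathbb P(|\mathcal A|\ge R/4)-o(1). \tag{7}
$$

The first assertion follows, since $\Delta_{\min}\ge m$ implies $\mathcal A=J$.

**Transfer to white noise.** Condition on the hub columns, which have the same law under the prior and under white noise. Relative to white noise, each group has likelihood ratio $B^{-1}\sum_l\ell(a_l)$, with second moment $1+(e^{\mu^2}-1)/B$. When all hubs have $\|x\|^2\le2N$, the conditional $\chi^2$ divergence is at most

$$
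\exp(Rsp^\zeta/B)-1\le\exp(Cs^2p^{3\zeta-1})-1.
$$

This tends to zero if $s\le p^{1/2-\eta}$. We may then replace $\mathbb P$ by $\mathbb P_I$ in (7), uniformly over the placement of the hubs and groups.

Average over a uniform placement. Under $\mathbb P_I$ the placement is independent of the $\Delta_j$. On the event $\Delta_{\rm med}\ge m$, at least $R/4$ hubs therefore lie in $\mathcal A$ with conditional probability $1-o(1)$. This proves the second assertion. ∎

## Appendix D. Proof of Theorem 4

**The prior.** We link each variable in a set $J$ to a hidden direction of low variance. Let $\mathcal T$ be the last $d=\lceil p/4\rceil$ variables. Write $\mathbf Z=\mathbf X_{\mathcal T}$ and $\mathbf S=\mathbf Z\mathbf Z^\top$.

Fix $0<\alpha\le1/2$ and $J\subset\mathcal T^c$ with $R=|J|\le2p^\zeta$. Set

$$
L=\frac{4d}\kappa,\quad h_0=\frac d{L+d}\ge\frac13,\quad a=1-\alpha^2(1-h_0),\quad L'=\Big(1+\frac{\alpha^2}a\Big)L,\quad b=1-\frac R{d+L'}.
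$$

For $G=(g_j)_{j\in J}\in\mathbb R^{d\times R}$, define $\Omega$ by

$$
x^\top\Omega x=\sum_{j\notin J\cup\mathcal T}x_j^2+b\|x_{\mathcal T}\|^2+\sum_{j\in J}\big\{ax_j^2+(\alpha x_j-g_j^\top x_{\mathcal T})^2\big\}.
$$

Then $\frac12I\preceq\Omega\preceq(1+\alpha^2+\|G\|^2)I$. Give $G$ the proper prior with density proportional to

$$
(\det\Omega)^{-N/2}\exp(-L\|G\|_F^2/2).
$$

The determinant cancels the one in the likelihood. Put $H=\mathbf S(LI+\mathbf S)^{-1}$ and $A=\alpha^2(h_0I-H)$. Integrating out first the $g_j$ and then the $\mathbf X_j$ gives three facts.

**(i)** Given $\mathbf X$, the $g_j$ are independent Gaussian vectors with covariance $V=(LI+\mathbf Z^\top\mathbf Z)^{-1}$ and mean $\alpha V\mathbf Z^\top\mathbf X_j$. Hence $U_j=\mathbf Zg_j\sim\mathcal N(\alpha H\mathbf X_j,H)$.

**(ii)** Given $\mathbf Z$, the other columns are independent centered Gaussian vectors. Their precision is $aI+\alpha^2(I-H)=I+A$ for $j\in J$, and $I$ otherwise.

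**(iii)** The density of $\mathbf Z$ is proportional to $e^{-b\operatorname{tr}\mathbf S/2}\det(\mathbf S+L'I)^{-R/2}$. This uses $(LI+\mathbf S)(I+A)=a(\mathbf S+L'I)$.

Let $\mathbb P_J$ be the resulting law of $\mathbf X$. Let $\mathbb Q_J$ be the law obtained by taking $\mathbf Z$ standard Gaussian and then following (ii).

**Lemma 4.** Uniformly in $J$, $\alpha$ and $\kappa$, the total variation distance between $\mathbb P_J$ and $\mathbb Q_J$ tends to zero. With probability tending to one, $\Sigma\in\mathcal G(\kappa)$ and

$$
\|H-h_0I\|\le\frac{80}\kappa\sqrt{\frac Np},\qquad\|A\|_F\le\frac{80\alpha^2N}{\kappa\sqrt p}. \tag{8}
$$

*Proof.* Let $F$ be the log density of (iii) relative to the standard Gaussian law. Then $\nabla F=R\{(d+L')^{-1}I-(\mathbf S+L'I)^{-1}\}\mathbf Z$, so

$$
\|\nabla F\|_F^2\le\frac{R^2}{d^2}\operatorname{tr}\big(\mathbf S-2dI+d^2\mathbf S^{-1}\big).
$$

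Given $G$, the rows of $\mathbf Z$ have precision

$$
bI+\frac a{a+\alpha^2}GG^\top. \tag{9}
$$

Thus $\mathbb E\operatorname{tr}\mathbf S\le Nd/b$. Also $b\mathbf S$ dominates a standard Wishart matrix with $d-R$ degrees of freedom, so $\mathbb E\operatorname{tr}\mathbf S^{-1}\le bN/(d-R-N-1)$. The Gaussian logarithmic Sobolev inequality gives

$$
{\rm KL}(\mathbb P_J\|\mathbb Q_J)\le\tfrac12\mathbb E_{\mathbb P_J}\|\nabla F\|_F^2\le CR^2N(N+R)/d^2\to0.
$$

Pinsker's inequality proves the first claim.

Under $\mathbb Q_J$, the singular values of $\mathbf Z$ lie in $\sqrt d\pm2\sqrt N$ with probability at least $1-2e^{-N/2}$. Then $\|\mathbf S-dI\|\le5\sqrt{Nd}$ and $\mathbf S\succeq dI/2$. The bounds (8) follow from

$$
H-h_0I=\frac L{L+d}(\mathbf S-dI)(LI+\mathbf S)^{-1}.
$$

Finally, (i) gives $\|G\|\le\alpha\|\mathbf X_J\|\sqrt{2/d}+L^{-1/2}\|\Xi\|$, where $\Xi$ is a standard Gaussian $d\times R$ matrix. Since $\|\mathbf X_J\|_F^2=O_{\mathbb P}(NR)=o_{\mathbb P}(d)$, we get $\|G\|^2\le(1+o_{\mathbb P}(1))\kappa/4$. Hence $\|\Omega\|\le5/4+(1+o_{\mathbb P}(1))\kappa/4\le\kappa$ with probability tending to one. ∎

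**Hiding the set $J$.** Take

$$
\alpha^2=\min\big\{1/4,\ c\kappa\sqrt{p\log p}/N\big\},
$$

with $c$ small enough that (8) implies $\|A\|_F^2\le(\zeta/8)\log p$. On (8) we also have $\|A\|=o(1)$ and $H\succeq I/4$.

Include each $j\notin\mathcal T$ in $J$ independently with probability $\pi=p^{\zeta-1}$. The event $|J|>2p^\zeta$ has vanishing probability, and on it we take $\Sigma=I$ and $W=0$. By Lemma 4, probabilities concerning $(J,\mathbf X,\tilde{\mathbf X})$ may be computed under the laws $\mathbb Q_J$, with error $o(1)$.

Condition on a $\mathbf Z$ satisfying (8). Relative to white noise, the other columns are independent with density $1-\pi+\pi\Lambda$, where

$$
\Lambda(x)=\det(I+A)^{1/2}e^{-x^\top Ax/2}.
$$

With $A_i$ the eigenvalues of $A$,

$$
\mathbb E_I\Lambda^2=\prod_i\Big(1+\frac{A_i^2}{1+2A_i}\Big)^{1/2}\le e^{\|A\|_F^2}\le p^{\zeta/8}.
$$

The $\chi^2$ divergence is therefore at most $(1+\pi^2p^{\zeta/8})^p-1\to0$. So the law of $\mathbf X$ is within $o(1)$ of white noise in total variation.

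The generator might still protect the columns that look most suspicious. We show that it misses many members of $J$. Under white noise, $\log\Lambda(\mathbf X_j)$ has mean at least $-\|A\|_F^2/2$ and variance $\|A\|_F^2/2$. By Chebyshev's and Markov's inequalities, all but $o_{\mathbb P}(p)$ columns outside $\mathcal T$ have $\Lambda(\mathbf X_j)\ge p^{-\zeta/4}$.

Given $(\mathbf X,\tilde{\mathbf X})$, memberships in $J$ are independent. Each such column belongs to $J$ with probability

$$
\frac{\pi\Lambda(\mathbf X_j)}{1-\pi+\pi\Lambda(\mathbf X_j)}\ge\pi p^{-\zeta/4}.
$$

Put $m=16\nu_0^2/(\alpha^2\log p)$ and $\mathcal A=\{j\in J:\Delta_j\ge m\}$. If $\Delta_{\rm med}\ge m$, then outside an event of vanishing probability at least $p/5$ of these columns have $\Delta_j\ge m$. The conditional mean of $|\mathcal A|$ is then at least $p^{3\zeta/4}/5$. Chebyshev's inequality gives

$$
\mathbb P(|\mathcal A|\ge p^{\zeta/2})\ge\mathbb P_I(\Delta_{\rm med}\ge m)-o(1). \tag{10}
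$$

**The statistic.** Return to the original prior. For $j\in\mathcal A$, set

$$
W_j=\frac{\big\langle\mathbf D_j,\ U_j-\alpha H(\mathbf X_j+\tilde{\mathbf X}_j)/2\big\rangle}{(\mathbf D_j^\top H\mathbf D_j)^{1/2}}.
$$

Set $W_j=0$ otherwise, or if the denominator vanishes. This is antisymmetric.

By (i), given $(J,\mathbf X,\tilde{\mathbf X})$ and on (8), these variables are independent and Gaussian with variance one and mean

$$
\tfrac\alpha2(\mathbf D_j^\top H\mathbf D_j)^{1/2}\ge\alpha\sqrt m/4=\nu_0/\sqrt{\log p}.
$$

Since $m\le C(m_{\rm cert}+1/\log p)$, the theorem follows from (10) and Lemmas 1, 2 and 4. ∎

## Appendix E. Proofs for Section 5

**Proof of Corollary 1.** Let $x=\mathbf X_j$, and let $\mathbf B$ be the matrix of predictors used for this column. By Lasso duality, the residual $r$ is the projection of $x$ onto

$$
\{u:\|\mathbf B^\top u\|_\infty\le\|\mathbf B^\top x\|_\infty/100\}.
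$$

This convex set contains $0$ and $x/100$. Hence $\|r\|\le\|x\|$ and $\|x-r\|\le0.99\|x\|$, which gives $\langle r,x\rangle\ge\|x\|^2/100$.

Let $r'$ be a uniform permutation of $r$, and let $\bar x$ be the mean of the entries of $x$. The mean and variance of a permutation sum give

$$
\mathbb E\big[\langle r',x\rangle^2/\|x\|^2\ \big|\ r,x\big]\le n\bar x^2+\|x\|^2/(n-1).
$$

On white noise, the right side has expectation at most 3. Since $\mathbf D_j=r-r'$, we get $\|\mathbf D_j\|\ge\|x\|/100-O_{\mathbb P}(1)$, with a probability bound that is uniform in $j$.

By Markov's inequality, $\Delta_{\rm med}\ge n/20000$ with probability tending to one. Apply the second part of Theorem 3 with $s=1$. ∎

**Proof of Theorem 5.** Use the prior of Appendix D with a fixed set $J$ of size $R=\lceil1/q\rceil$. Take $\alpha^2=C_2\log p/n$, where $C_2$ is large in terms of $q$ and $\lambda_0$.

By (8) and the assumption on $N$, $\|A\|_F\to0$ in probability. Lemma 4 and the bound on $\mathbb E_I\Lambda^2$ show that $\mathbf X$ is within $o(1)$ of white noise in total variation. The regularity conditions therefore also hold under the prior.

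Let $Y=R^{-1/2}\sum_{j\in J}g_j^\top X_{\mathcal T}+\epsilon$. All variables in $J$ are null, and (9) gives $\operatorname{Var}(Y)\le2+\alpha^2/a\le3$.

By (i), given $(\mathbf X,\tilde{\mathbf X})$, the vector $\mathbf Y$ is Gaussian with covariance at most $2I$. Its mean is the labeled part of $\alpha R^{-1/2}H\sum_{j\in J}\mathbf X_j$.

Under white noise, $\mathbf X_j$ is independent of $H$. By (8), the labeled part of $\alpha(H-h_0I)\mathbf X_j$ thus has squared norm $o_{\mathbb P}(\alpha^2n)=o_{\mathbb P}(\log p)$. A Gaussian union bound over the $2p$ columns now gives, with probability tending to one,

$$
\mathbf Y=\mathbf M_J\beta^0+r,\qquad\min_{j\in J}\beta_j^0\ge3\lambda,\qquad\|\mathbf M^\top r\|_\infty\le4\sqrt{\log p}.
$$

Here $\beta_j^0$ is $\alpha h_0R^{-1/2}$ times the norm of the labeled part of $\mathbf X_j$.

Since $\log p=o(n)$, distinct original columns have inner products $o_{\mathbb P}(1)$ uniformly, and $K=\mathbf M_J^\top\mathbf M_J=I+o_{\mathbb P}(1)$. By regularity, every column $u$ outside $\mathbf M_J$ has $\|\mathbf M_J^\top u\|_1\le1-\gamma+o_{\mathbb P}(1)$.

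Define $\hat\beta_J=\beta^0+K^{-1}(\mathbf M_J^\top r-\lambda\mathbf 1)$, and set the other coefficients to zero. With probability tending to one, $\hat\beta_J$ is positive and every other column satisfies

$$
|u^\top(\mathbf Y-\mathbf M\hat\beta)|\le\{4+(1-\gamma+o(1))(\lambda_0+4)\}\sqrt{\log p}<\lambda.
$$

Also $\mathbf M_J^\top(\mathbf Y-\mathbf M\hat\beta)=\lambda\mathbf 1$. These are the Lasso optimality conditions, with strict inequality outside $J$, so $\hat\beta$ is the unique solution.

Thus $W_j>0$ on $J$ and $W_j=0$ elsewhere. As $R\ge1/q$, the filter selects exactly $J$. The FDR averaged over the prior tends to one, and $\Sigma\in\mathcal G(\kappa)$ with probability tending to one. Some sequence of parameters in the class therefore has FDR tending to one. ∎
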